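# Minimax Limits of the Distributed Lag Approach to Gaussian Generalized Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersing (2024) estimates the dynamic common component of a series by regressing it on $p$ lags of static principal components. The squared error is of order $1/n+1/T$ if $p$ is fixed and the stacked factors have a nonsingular variance. We determine how far this result extends. We work with stationary Gaussian panels that have a known number of strong static factors, bounded lag filters, and bounded spectral densities of the factors and of the idiosyncratic and weak common components. For fixed $p\ge1$ and at least two factors, the minimax mean squared error for one series is of order $1/T+\min\{n^{-1/2},(n\gamma)^{-1}\}$, where $\gamma$ bounds the variance of the stacked factors from below. Without such a bound, the best uniform cross-sectional rate for the error itself is therefore $n^{-1/4}$, and least squares is not uniformly consistent. For every ARMA factor process, singular or not, we find the minimax rate for all $p+1\le T^{1/3}$. It is determined by the zeros on the unit circle. One ridge regression attains all these rates. With infinitely many lags and an infinite sample, root-$n$ recovery in mean square is possible if and only if the pseudo-inverse of the factor spectral density is integrable.

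## 1 Introduction

Let $(y_{it}: i\in\mathbb N,\ t\in\mathbb Z)$ be a stationary panel with zero mean. In the Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000) and Forni and Lippi (2001), each series is the sum of a dynamic common component $\chi_{it}$ and an idiosyncratic component $\xi_{it}$. The spectral eigenvalues of the latter stay bounded as the number $n$ of series grows. Gersing (2024) writes the common component as a distributed lag of the $r$ statically pervasive factors $F_t$:
$$
y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=\beta_i(L)F_t=\sum_{j=0}^p\beta_{ij}F_{t-j}. \tag{1}
$$
With $\mathbb E[F_tF_t']=I_r$ and $\Lambda_i:=\mathbb E[\chi_{it}F_t']$, this gives the canonical decomposition of Gersing et al. (2026),
$$
y_{it}=C_{it}+e^\chi_{it}+\xi_{it},\qquad C_{it}=\Lambda_iF_t,\qquad e^\chi_{it}=\chi_{it}-C_{it}. \tag{2}
$$
The weak common component $e^\chi_{it}$ is driven by factors that principal components cannot estimate consistently (Onatski, 2012). Under (1) it can still be recovered by least squares on lagged principal components. With $T$ periods, Theorem 1 of Gersing (2024) gives errors $O_P(n^{-1/2}+T^{-1/2})$ for both $\chi_{it}$ and $e^\chi_{it}$. It takes $p$ fixed and assumes that $x_t:=(F_t',\dots,F_{t-p}')'$ has a nonsingular variance $\Gamma_x$.

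These two conditions sit uneasily with the argument that motivates (1). That argument starts from ARMA factors driven by $q\le r$ shocks, and in general leads to $p=\infty$. If $q<r$, then $\Gamma_x$ is singular for all large $p$. Its minimum-phase condition also allows zeros on the unit circle, and then the smallest eigenvalue of $\Gamma_x$ tends to zero as $p$ grows. One might hope that the rank condition can simply be dropped, because collinearity does not harm the fitted values of a regression on observed exogenous variables.

We show that it cannot be dropped, whatever estimator is used. Suppose that some combination of factor lags has a small variance $\alpha$, and that its covariance with each series is also of order $\alpha$. If $\alpha$ is of order $n^{-1/2}$, these $n$ covariances form a vector of bounded length, so the idiosyncratic component can cancel them. A series that is independent of all the other observed series can then have a common component of variance $n^{-1/2}$ whose sign is not identified. This happens although all static factors are strong.

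It is well known that the GDFM is identified only as $n\to\infty$. Work on its rates begins with Forni et al. (2004). The cross-sectional rate $n^{-1/2}$ is obtained when the $q$-th common spectral eigenvalue is at least of order $n$ uniformly over frequencies (Forni et al., 2017; Barigozzi et al., 2024; Wen and Hurvich, 2026). We do not impose this condition. The closest lower bounds we know are those of Zhu (2019), for one entry of a static model with weak factors and independent errors. They arise from sampling noise, whereas ours persist when $T=\infty$. Superfluous estimated factors are known to cause trouble (Karabiyik et al., 2017; Barigozzi and Cho, 2020), and regularisation has been proposed for such singular problems (Hörmann and Nisol, 2021; Juodis, 2022). The general scheme of matching a hardest pair of parameters with a linear estimator comes from optimal recovery (Donoho, 1994).

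We make three contributions, all for the Gaussian class in Assumption M below. Firstly, we compute the order of the identification error for $p=T=\infty$, for every bounded factor spectral density.

Secondly, for fixed $p\ge1$ and $r\ge2$, we find the minimax risk as a function of $n$, $T$ and a lower bound on $\Gamma_x$. We also show that least squares is not uniformly consistent without such a bound.

Thirdly, for each ARMA factor process we find the minimax risk for all $p+1\le T^{1/3}$. In the last two settings the optimal estimator is a ridge version of the regression of Gersing (2024). It uses neither $q$ nor any spectral estimate. The results also quantify the gain from stronger limits on idiosyncratic cross-correlation.

Section 2 treats identification, Section 3 treats estimation, and Section 4 concludes. All proofs are in the Appendix.

## 2 Representation Theory: Identification from $n$ Series

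We write $\int g$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}g(\theta)\,d\theta$ and set $z=e^{-\mathrm i\theta}$. Cross spectral densities are $f_{uv}=\sum_h\mathbb E[u_tv_{t-h}']z^h$, with $f_u:=f_{uu}$. Statements about them hold almost everywhere. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, and $A^+$ for the Moore–Penrose inverse. For a filter $u(z)$, the $L^1$, $L^2$ and $L^\infty$ norms on the unit circle are $\|u\|_1$, $\|u\|_2$ and $\|u\|_\infty$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

Fix $r\ge1$, $B\ge 8r$ and $s\in[1,2]$, and put
$$\kappa_n:=n^{-1/s}.$$
Let $\mathcal F$ be the set of spectral densities $f$ of real $r$-dimensional processes with $\int f=I_r$ and $f\le BI_r$.

**Assumption M (Model Class).** *For $f\in\mathcal F$ and $0\le p\le\infty$, the class $\mathcal M_{n,p}(f)$ consists of all models (1) for $y_t=(y_{1t},\dots,y_{nt})'$ with the following properties.*

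- *(i) The processes $(F_t)$ and $(\xi_t)$ are independent, stationary and Gaussian with zero mean, $f_F=f$, and $\|\beta_i\|_\infty\le B$ for all $i$.*
- *(ii) The matrix $\Lambda$ with rows $\Lambda_i$ satisfies $\Lambda'\Lambda/n\ge I_r/B$.*
- *(iii) The spectral densities of $(\xi_t)$ and $(e^\chi_t)$ exist and are at most $BI_n$.*
- *(iv) Every row of $f_\xi(\theta)$ has $\ell_s$-norm at most $B$.*

The leading case is $s=2$. Then (iv) follows from (iii), and the idiosyncratic component obeys only the usual eigenvalue bound of the GDFM. The case $s=1$ is a frequency-domain counterpart of the summability condition E4(i), which Gersing (2024) adds for asymptotic normality. The bound on $f_{e^\chi}$ is our form of non-pervasiveness. For fixed $p$ it follows, with a larger constant, from a bounded matrix of lag loadings. For growing $p$ it is a further restriction.

The lower bounds rest on one construction. Let $\iota_l$ be the $l$-th unit row vector, and set $\lambda_j:=\frac{r+l}{2r}\iota_l$ for $j\equiv l \pmod r$, $1\le l\le r$. Take a real causal $1\times r$ filter $b$ and real scalar filters $g_j$, possibly two-sided, such that
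$$\|b\|_\infty\le1,\qquad \|bf\|_\infty\le\tfrac12,\qquad \sum_{j\ge2}|g_j|^s\le1.$$
Define the infinite panel $\mathcal P(b,g)$ by
$$
\begin{aligned}
y_{jt}&=\lambda_jF_t+\xi_{jt}\quad(j\ge2),\\
y_{1t}&=b(L)F_t+\xi_{1t},\qquad \xi_{1t}=\omega_t-\sum_{j\ge2}g_j(L)\xi_{jt}.
\end{aligned}\tag{3}
$$
Here the $\xi_{jt}$, $j\ge2$, are i.i.d. standard normal. The process $(\omega_t)$ is Gaussian, independent of these and of $(F_t)$, and has spectral density $2-bfb^*-\sum_j|g_j|^2\ge\frac12$. For large $n$, the first $n$ series satisfy Assumption M (Lemma 2). By construction,
$$
f_{y_1}=2,\qquad f_{y_1y_j}=bf\lambda_j'-g_j\quad(j\ge2). \tag{4}
$$

Call a causal filter $\delta$ *hidden at $n$* if
$$
\|\delta\|_\infty\le1\quad\text{and}\quad\|\delta f\|_\infty\le\kappa_n, \tag{5}
$$
and write $V(\delta):=\int\delta f\delta^*$ for the variance of $\delta(L)F_t$. Given a real hidden filter and $n\ge4$, take $b=\pm\delta$, with $g_j=bf\lambda_j'$ for $j\le n$ and $g_j=0$ for $j>n$. We call these the *twin panels*. In both of them, by (4), $y_{1t}$ is white noise independent of the other $n-1$ observed series. The observations have the same law, but the common components are $\delta(L)F_t$ and $-\delta(L)F_t$.

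Our first result shows that, up to constants, this construction accounts for all identification error beyond $1/n$. A *recovery rule* $\widehat\chi_{1t}$ may use the law of the first $n$ series and their entire path $(y_u:u\in\mathbb Z)$. Set
$$
\mathcal R_n(f):=\inf_{\text{rules}}\ \sup_{\mathcal M_{n,\infty}(f)}\mathbb E(\widehat\chi_{1t}-\chi_{1t})^2,\qquad
\Delta_n(f):=\sum_{j=1}^r\int\min\Big\{\mu_j(f),\frac{\kappa_n^2}{\mu_j(f)}\Big\}.
$$
Here and below, a positive number divided by zero is $\infty$.

**Theorem 1 (Identification Error with Infinitely Many Lags).** *Let $f\in\mathcal F$.*

*(i) For $n\ge n_0$ we have $\mathcal R_n(f)\asymp n^{-1}+\Delta_n(f)$. The constants and $n_0$ depend only on $r$ and $B$.*

*(ii) Suppose that $n\Delta_n(f)\to\infty$, and let $a_n\to0$. For every sequence of rules there is a single infinite panel, whose first $n$ series belong to $\mathcal M_{n,\infty}(f)$ for all $n\ge n_0$, such that $\mathbb E(\widehat\chi_{1t}-\chi_{1t})^2\ge a_n\Delta_n(f)$ for infinitely many $n$.*

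*(iii) Let $s=2$. If $\int\operatorname{tr}f^+<\infty$, then $\mathcal R_n(f)=O(1/n)$. Otherwise, for every sequence of rules there is a panel as in (ii) with $\limsup_n n\,\mathbb E(\widehat\chi_{1t}-\chi_{1t})^2=\infty$.*

For nonsingular $f$, the condition in (iii) is Kolmogorov's minimality condition. It says that no nonzero linear combination of $F_t$ can be interpolated without error from the other dates (Rozanov, 1967).

Three examples illustrate the formula. In each of them $s=2$ and the shocks are orthonormal white noise.

*Example 1 (exact collinearity).* Let $F_t=(\varepsilon_t,\varepsilon_{t-1})'$, so that $q=1$ and $r=2$. The eigenvalues of $f$ are $2$ and $0$. Hence $\mathcal R_n\asymp1/n$, although $\Gamma_x$ is singular for every $p\ge1$.

*Example 2 (near collinearity).* For $0<\alpha\le1$, consider the stable VAR(1)
$$
F_{1t}=\varepsilon_{1t},\qquad F_{2t}=(1-\alpha)F_{1,t-1}+\sqrt{\alpha(2-\alpha)}\,\varepsilon_{2t}. \tag{6}
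$$
The eigenvalues of $f$ are $2-\alpha$ and $\alpha$, and $u(z)=(z,-1)/\sqrt2$ satisfies $uf=\alpha u$. For $\alpha=n^{-1/2}$ this one-lag filter is hidden, and $\mathcal R_n\asymp n^{-1/2}$.

*Example 3 (overdifferencing).* Let $F_t=(\varepsilon_t-\varepsilon_{t-1})/\sqrt2$. Then $f=1-\cos\theta$ and $\mathcal R_n\asymp n^{-3/4}$. Here the factor process does not change with $n$. A loss of rank at frequency zero also arises when differenced factors are driven partly by transitory shocks, as in Barigozzi et al. (2021).

## 3 Estimation

Now let $p<\infty$, and suppose that $y_t$ is observed for $t=1-p,\dots,T$. Let $\widehat\Gamma_y:=(T+p)^{-1}\sum_ty_ty_t'$. Let $\widehat M$ be the diagonal matrix of its $r$ largest eigenvalues, and let $\widehat P$ be the $r\times n$ matrix of corresponding orthonormal eigenvectors. The normalised principal components and their stack are
$$
\widehat W_t:=(\widehat M^{+})^{1/2}\widehat Py_t,\qquad \widehat x_t:=(\widehat W_t',\dots,\widehat W_{t-p}')'.
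$$
We use the ridge fit
$$
\widehat\chi^{\,\tau}_{1t}:=\widehat x_t'\Big(\frac1T\sum_{u=1}^T\widehat x_u\widehat x_u'+\tau I\Big)^{-1}\frac1T\sum_{u=1}^T\widehat x_uy_{1u},\qquad \tau:=\kappa_n+\frac1T. \tag{7}
$$
It requires $r$, $p$ and $s$, but no information about the factor dynamics. The estimator of Gersing (2024) corresponds to $\tau=0$.

The *risk* of an estimator is $\mathbb E\,T^{-1}\sum_{t=1}^T(\widehat\chi_{1t}-\chi_{1t})^2$, the criterion used in the simulations of that paper. We look at a single series because weak common components vanish in an average over the panel. For a class $\mathcal M$, let $\mathcal R_{n,T}(\mathcal M)$ be the infimum over all estimators of the largest risk on $\mathcal M$.

### 3.1 Fixed Lag Order

For $0\le\gamma\le1$, let $\mathcal M_{n,p}[\gamma]$ be the union of the classes $\mathcal M_{n,p}(f)$ over all $f\in\mathcal F$ with $\Gamma_x\ge\gamma I$.

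**Theorem 2 (Minimax Risk under Collinear Lags).** *Fix $r\ge2$ and $1\le p<\infty$.*

*(i) For $n,T\ge n_0$ and $0\le\gamma\le1$,*
$$
\mathcal R_{n,T}(\mathcal M_{n,p}[\gamma])\asymp\frac1n+\frac1T+\min\Big\{\kappa_n,\frac{\kappa_n^2}{\gamma}\Big\},
$$
*and the estimator (7) attains this order. The constants and $n_0$ depend only on $r$, $p$ and $B$.*

*(ii) Let $s=2$, and let $n,T\to\infty$ with $\sqrt n/T\to0$. There are models in $\mathcal M_{n,p}[1/n]$ along which the least squares fit satisfies*
$$\frac1T\sum_{t=1}^T(\widehat\chi_{1t}-\chi_{1t})^2\ge\frac1{2B}-o_P(1).$$

For $s=2$, an error of order $n^{-1/4}$ is thus unavoidable when $\gamma\le n^{-1/2}$, however large $T$ is. The risk is of order $1/n+1/T$ uniformly in $\gamma$ and $T$ if and only if $s=1$.

The twin panels in the proof are built from Example 2. They satisfy Assumptions E1 and E2 of Gersing (2024), including $\Gamma_x>0$, with upper bounds that do not depend on $n$. There is no conflict with his Theorem 1, which concerns one fixed model. Our result shows how the constant in that theorem must depend on $\Gamma_x$.

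### 3.2 Growing Lag Order with ARMA Factors

Let $F_t=\Phi(L)\varepsilon_t$, where $\Phi$ is a real rational $r\times q$ matrix of generic rank $q\le r$, without poles in the closed unit disc. Then $f=\Phi\Phi^*$. Let $Z$ be the finite set of frequencies at which $\mu_q(f)=0$. Let $2m$ be the largest order to which $\mu_q(f(\theta))$ vanishes at a point of $Z$, with $m=0$ if $Z$ is empty. The proof of the next theorem recalls why $m$ is an integer.

**Theorem 3 (Minimax Risk for Each ARMA Factor Process).** *Let $f=\Phi\Phi^*\in\mathcal F$. For $n,T\ge n_0$ and $1\le p+1\le T^{1/3}$,*
$$
\mathcal R_{n,T}(\mathcal M_{n,p}(f))\asymp\frac1n+\frac{p+1}{T}+
\begin{cases}
0,& m=0,\\[2pt]
\kappa_n^2\,\min\big\{p+1,\ \kappa_n^{-1/(2m)}\big\}^{2m-1},& m\ge1,
\end{cases}
$$
*and the estimator (7) attains this order. The constants and $n_0$ depend only on $r$, $B$ and $f$.*

We add two comments. Firstly, neither $q<r$ nor zeros off the unit circle affect the rate, once (1) holds. If $m=0$, the rate of Gersing (2024) therefore extends to singular $\Gamma_x$ and to growing $p$, at the unavoidable price $(p+1)/T$.

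Secondly, for $s=2$ and $m\ge1$ the minimax risk is of order
$$
\frac{p+1}T+\min\Big\{\frac{(p+1)^{2m-1}}{n},\ n^{-\frac12-\frac1{4m}}\Big\}.
$$
Lags now have a cross-sectional cost, which levels off at $p\asymp n^{1/(4m)}$. For general $s$, the third term in Theorem 3 is $O(1/n)$ uniformly in $p$ if and only if $s\le1+1/(2m)$.

**Corollary 1 (Weak Common Component).** *Let $\widehat C_{1t}$ be the least squares fit of $y_{1t}$ on $\widehat W_t$, $t=1,\dots,T$. In the settings of Theorems 2(i) and 3, the risk of $\widehat\chi^{\,\tau}_{1t}-\widehat C_{1t}$ as an estimator of $e^\chi_{1t}$ is at most of the stated order. Whenever the third term exceeds a sufficiently large constant multiple of the sum of the first two, this order is minimax for $e^\chi_{1t}$.*

**Remark 1.** Fast decay of the lag coefficients does not restore a uniform root-$n$ rate. Let $s=2$, $m\ge1$ and $p=\infty$, and add the restriction $\|\beta_{ij}\|\le\varrho^j$ for some $\varrho\in(0,1)$. For large $n$, the filter (A.1) below meets this restriction if $J=\lfloor c\log n\rfloor$ with $c$ small. Every recovery rule then has worst-case risk at least of order $(\log n)^{2m-1}/n$.

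## 4 Conclusion

In the Gaussian distributed lag GDFM, strong static factors do not guarantee root-$n$ recovery of the dynamic common component. The obstacle is the presence of small but nonzero eigenvalues of the factor spectral density. We have determined their cost in three settings: infinitely many lags with an infinite sample, a fixed lag order, and a growing lag order with ARMA factors. In the last two, a ridge penalty makes the distributed lag regression rate-optimal. The lower bounds carry over to every larger model class. The upper bounds are proved only under Assumption M, with $r$, $p$ and $s$ known.

## References

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electronic Journal of Statistics*, 14:2892–2921.

Barigozzi, M., Hallin, M., Luciani, M., and Zaffaroni, P. (2024). Inferential theory for generalized dynamic factor models. *Journal of Econometrics*, 239:105422.

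Barigozzi, M., Lippi, M., and Luciani, M. (2021). Large-dimensional dynamic factor models: Estimation of impulse-response functions with I(1) cointegrated factors. *Journal of Econometrics*, 221:455–482.

Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control*, 13:493–520.

Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2000). The generalized dynamic-factor model: Identification and estimation. *Review of Economics and Statistics*, 82:540–554.

Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2004). The generalized dynamic factor model: Consistency and rates. *Journal of Econometrics*, 119:231–255.

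Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2017). Dynamic factor models with infinite-dimensional factor space: Asymptotic analysis. *Journal of Econometrics*, 199:74–92.

Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: Representation theory. *Econometric Theory*, 17:1113–1141.

Gersing, P. (2024). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885.

Gersing, P., Barigozzi, M., Rust, C., and Deistler, M. (2026). The canonical decomposition of factor models: Weak factors are everywhere. arXiv:2307.10067.

Hörmann, S. and Nisol, G. (2021). Prediction of singular VARs and an application to generalized dynamic factor models. *Journal of Time Series Analysis*, 42:295–313.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Juodis, A. (2022). A regularization approach to common correlated effects estimation. *Journal of Applied Econometrics*, 37:788–810.

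Karabiyik, H., Reese, S., and Westerlund, J. (2017). On the role of the rank condition in CCE estimation of factor-augmented panel regressions. *Journal of Econometrics*, 197:60–64.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edition. Springer.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics*, 168:244–258.

Rozanov, Y. A. (1967). *Stationary Random Processes*. Holden-Day.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wen, Q. and Hurvich, C. M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

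Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Mathematica*, 98:111–150.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $r$, $B$ and any further quantities named in the statement being proved. We take $n$ and $T$ large and write $\kappa=\kappa_n$. For a random variable $Y$, set $\|Y\|_{(k)}:=(\mathbb E|Y|^k)^{1/k}$.

Let $e_t:=e_t^\chi+\xi_t$. Assumption M gives $f_e\le2BI$, $\|\Lambda_i\|\le B^2$ and $\Gamma_y=\Lambda\Lambda'+\Gamma_e$, where $\Gamma$ denotes a variance matrix. A real filter $u$ of degree at most $p$ is identified with its coefficient column in $\mathbb R^d$, where $d:=r(p+1)$. Thus $u(L)F_t=u'x_t$ and $V(u)=u'\Gamma_xu$.

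## A Proofs of Main Theorems

**Proof of Theorem 1.** *Part (i), lower bound.* We use the factorisation theorem of Wiener and Masani (1957), applied to the transpose. It states that a measurable Hermitian matrix function $\Omega$, bounded above and below by positive multiples of $I$, equals $H^*H$ for a bounded causal square filter $H$.

Take $\Omega=(I+f^2/\kappa^2)^{-1}$. Then $H\Omega^{-1}H^*=I$, so each row $H_l$ satisfies $\|H_l\|^2+\|H_lf\|^2/\kappa^2=1$ pointwise and is hidden. Moreover,
$$
\sum_{l=1}^rV(H_l)=\int\operatorname{tr}(f\Omega)=\sum_{j=1}^r\int\frac{\kappa^2\mu_j(f)}{\kappa^2+\mu_j(f)^2}\ge\frac{\Delta_n(f)}2.
$$
By Lemma 2(ii), there is a real hidden filter $\delta$ with $V(\delta)\ge\Delta_n(f)/(8r)$. Lemma 2(iii) gives the lower bound.

*Part (i), upper bound.* Let $W_t=A(F_t+\rho_t)$ be the population principal components of Lemma 3, and put $G:=(f_W+\kappa I)^{-1}$. We use the rule $\widehat\chi_{1t}=(f_{y_1W}G)(L)W_t$.

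Set $a:=\beta_1A^{-1}$ and $\nu_t:=\beta_1(L)\rho_t$, so that $\chi_{1t}=a(L)W_t-\nu_t$. Since $f_WG=I-\kappa G$,
$$
\widehat\chi_{1t}-\chi_{1t}=\nu_t-(f_{\nu W}G)(L)W_t+\big((f_{\xi_1W}-\kappa a)G\big)(L)W_t.
$$
The first term has spectral density $f_\nu\le C/n$. The second has spectral density at most $f_\nu$. Indeed, $f_{\nu W}=hf_W^{1/2}$ for some $h$ with $\|h\|^2\le f_\nu$, and $\|f_W^{1/2}Gf_W^{1/2}\|\le1$.

By Lemma 3, $\|f_{\xi_1W}-\kappa a\|\le C\kappa$. The third term therefore has spectral density at most
$$
C\max_j\frac{\kappa^2\mu_j(f_W)}{(\mu_j(f_W)+\kappa)^2}\le C\max_j\psi\Big(\sqrt{\mu_j(f_W)}\Big)^2,\qquad\psi(x):=\min\{x,\kappa/x\}.
$$
Let $O$ be the orthogonal polar factor of $A$. By Lemma 3, $W_t-OF_t$ has spectral density at most $CI/n$. The triangle inequality and the Courant–Fischer formula give $|\sqrt{\mu_j(f_W)}-\sqrt{\mu_j(f)}|\le Cn^{-1/2}$. As $\psi$ is 1-Lipschitz, integration yields the bound $C(n^{-1}+\Delta_n(f))$.

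*Part (ii).* Choose $n_0\le n_1<n_2<\cdots$ and real filters $\delta_k$, hidden at $n_k$, with $V_k:=V(\delta_k)\ge\Delta_{n_k}(f)/(8r)$. Note that $V_k\le\kappa_{n_k}$. If the $n_k$ grow fast enough, then $V_k$ is decreasing and
$$
\max\big\{B/n_k,\ a_{n_k}\Delta_{n_k}(f)\big\}\le16^{-k}V_k/9.
$$
For signs $\sigma_k=\pm1$, consider $\mathcal P(b,g)$ with
$$
b=\sum_{k\ge1}4^{-k}\sigma_k\delta_k,\qquad g_j=\sum_{k:\,n_k\ge j}4^{-k}\sigma_k\delta_kf\lambda_j'.
$$
The requirements of (3) hold by the triangle inequality, since $n_k^{1/s}\kappa_{n_k}=1$. By (4), the law of the first $n_k$ series depends only on $\sigma_1,\dots,\sigma_{k-1}$.

We choose the signs inductively. Let $b_k$ be the $k$-th partial sum of $b$, and let $\bar F_t$ be the proxy (B.1) formed from $n_k$ series. Given the earlier signs, the two candidates for $b_k(L)\bar F_t$ are at distance at least $2\cdot4^{-k}\sqrt{V_k}$ in $\|\cdot\|_{(2)}$. Hence we can choose $\sigma_k$ such that the rule based on $n_k$ series satisfies
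$$\|\widehat\chi_{1t}-b_k(L)\bar F_t\|_{(2)}\ge4^{-k}\sqrt{V_k}.$$
Whatever the later signs are,
$$
\|\chi_{1t}-b_k(L)\bar F_t\|_{(2)}\le\sum_{l>k}4^{-l}\sqrt{V_l}+\sqrt{B/n_k}\le\tfrac23\,4^{-k}\sqrt{V_k}.
$$
The mean squared error at $n_k$ is thus at least $16^{-k}V_k/9\ge a_{n_k}\Delta_{n_k}(f)$.

*Part (iii).* For $s=2$, the quantity $n\Delta_n(f)=\sum_j\int\min\{n\mu_j(f),1/\mu_j(f)\}$ increases to $\int\operatorname{tr}f^+$. If the limit is finite, apply (i). If it is infinite, apply (ii) with $a_n=(n\Delta_n(f))^{-1/2}$. ∎

**Proof of Theorem 2.** *Part (i).* Take the factors (6) with $\alpha=\max\{\gamma,\kappa\}$, and append $r-2$ independent standard white noises. Then $\alpha I\le f\le2I$, so $\Gamma_x\ge\gamma I$. The filter $u=(z,-1,0,\dots,0)/\sqrt2$ satisfies $uf=\alpha u$. Hence $\delta=(\kappa/\alpha)u$ is hidden, and
$$V(\delta)=\kappa^2/\alpha=\min\{\kappa,\kappa^2/\gamma\}.$$
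Lemma 2(iii) and (iv) give the lower bound.

For the upper bound we apply Lemma 5. Since $\|u\|_1\le\|u\|_2$ and $\|u\|_\infty^2\le(p+1)\|u\|_2^2$, we have $\Psi\le(\gamma+\tau)^{-1}$ and $K\le B(p+1)/\gamma$. Also $e^{-cT\gamma}\le(cT\gamma)^{-1}\le\tau/(c\gamma)$. The last two terms in Lemma 5 are therefore at most $C\min\{\tau,\tau^2/\gamma\}$. This is at most $C\min\{\kappa,\kappa^2/\gamma\}$ if $\kappa\ge1/T$, and at most $C/T$ otherwise.

*Part (ii).* Use the same factors and the same $u$, now with $\alpha=1/n$. Take $b=0$, so that $\chi_{1t}=0$, $\Lambda_1=0$ and $e_t=\xi_t$. Set
$$(0,g_2,\dots,g_n):=\sqrt{n/B}\,u\Lambda^+,$$
and $g_j=0$ for $j>n$. This is allowed because $\|\Lambda^+\|^2\le B/n$. Then
$$y_{1t}=\omega_t-B^{-1/2}\vartheta_t,\qquad\vartheta_t:=\sqrt n\,u(L)\Lambda^+\xi_t.$$
The spectral density of $\vartheta_t$ lies in $[1,B]$, and so does its variance $\sigma^2$.

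On the event $\mathcal E$ of Lemma 4, the series $w_t:=\sqrt n\,u(L)(F_t+\widehat Q\xi_t)$ is a linear combination of the regressors $\widehat x_t$. By Lemmas 3 and 4, it differs from $\sqrt n\,u(L)F_t+\vartheta_t$ by a series with sample mean square $O_P(n^{-2}+T^{-1}+nT^{-2})=o_P(1)$. The process $\sqrt n\,u(L)F_t$ is standard white noise, independent of $(\xi_t)$. Lemma 1 therefore gives
$$
\frac1T\sum_tw_ty_{1t}=-\frac{\sigma^2}{\sqrt B}+o_P(1),\qquad\frac1T\sum_tw_t^2=1+\sigma^2+o_P(1).
$$
The least squares fit is at least as long as the projection on $w$ alone. Its mean square is thus at least $\sigma^4/(B(1+\sigma^2))-o_P(1)\ge1/(2B)-o_P(1)$. ∎

**Proof of Theorem 3.** By Rellich's theorem, an analytic Hermitian matrix function of one real variable locally has analytic eigenvalues and analytic orthonormal eigenvectors (Kato, 1976, Chapter II, §6). Near any frequency, $r-q$ of the eigenvalue branches of $f$ vanish identically. The others are nonnegative, so their zeros have finite even order. This shows that $m$ is an integer.

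*Lower bound.* Lemma 2 gives the terms $1/n$ and $(p+1)/T$. Let $m\ge1$ and $\ell:=\min\{p+1,\kappa^{-1/(2m)}\}$. We may assume that $\ell$ exceeds a large constant, since otherwise the third term is $O(1/n)$.

Near some $\theta_0$ there is an analytic unit row vector $v$ with $vf=\mu v$ and $\mu(\theta)\asymp|\theta-\theta_0|^{2m}$. Regard $v$ as a function of $z$, and let $v_0$ be its Taylor polynomial of degree $2m-1$ at $z_0=e^{-\mathrm i\theta_0}$. Then $v_0-v=O(|z-z_0|^{2m})$, and so $\|v_0f\|\le C|z-z_0|^{2m}$ on the whole circle. Since $f\ge\mu v^*v$, we also have $v_0fv_0^*\ge c|z-z_0|^{2m}$ near $z_0$.

For an integer $J\ge1$, set
$$
\delta(z):=c_1\kappa J^{2m}\phi(z)v_0(z),\qquad\phi(z):=\Big(\frac1J\sum_{j=0}^{J-1}(z/z_0)^j\Big)^{2m}. \tag{A.1}
$$
This filter has degree at most $2mJ-1$. We have $|\phi|\le\min\{1,\,2/(J|z-z_0|)\}^{2m}$ everywhere, and $|\phi|\ge(\cos1)^{2m}$ for $|\theta-\theta_0|\le1/J$. Consequently, for large $J$,
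$$
\|\delta\|_\infty\le Cc_1\kappa J^{2m},\qquad\|\delta f\|_\infty\le Cc_1\kappa,\qquad V(\delta)\ge cc_1^2\kappa^2J^{2m-1}.
$$
Take $J=\lfloor\ell/(2m)\rfloor$ and $c_1$ small. Then $\delta$ is hidden and has degree at most $p$. Lemma 2(ii) and (iii) give the third term.

*Upper bound.* By Lemma 6, $K\le C(p+1)$. The last term in Lemma 5 is therefore at most $C\exp(CT^{1/3}-cT^{2/3})\le C/T$.

If $\kappa<1/T$, then $\tau^2\Psi\le\tau\le2/T$. If $\kappa\ge1/T$, then $\kappa\le\tau\le2\kappa$. Lemma 6 then bounds $\tau^2\Psi$ by $C\kappa^2\ell^{2m-1}$ for $m\ge1$, and by $C\kappa^2\le C/n$ for $m=0$. ∎

**Proof of Corollary 1.** Work on the event $\mathcal E$ of Lemma 4, and divide all data vectors and matrices by $\sqrt T$. Let $\mathbf F$ be the $T\times r$ factor matrix, $e^1$ the vector of the $e_{1t}$, and $R^{(0)}$ the first $r$ columns of $R$. With $\Pi$ the projection on the columns of $\mathbf F+R^{(0)}$,
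$$\widehat C-C=\Pi e^1+(I-\Pi)R^{(0)}\Lambda_1'.$$
By Lemma 1, $\mathbf F'\mathbf F\ge I/2$ with probability at least $1-CT^{-2}$. In that case $\|\Pi e^1\|\le2(\|\mathbf F'e^1\|+\|R\|\,\|e^1\|)$. Since $\mathbb E[F_te_{1t}]=0$, Lemma 1 also gives $\mathbb E\|\mathbf F'e^1\|^2\le C/T$. The exceptional events are handled as in Lemma 5. Hence $\widehat C_{1t}$ has risk at most $C(1/n+1/T)$, which proves the upper bound.

In the twin panels, $C_{1t}$ has standard deviation $\|\int\delta f\|\le\kappa\le n^{-1/2}$. By (B.2), every estimator of $e^\chi_{1t}$ has root risk at least $\sqrt{V(\delta)}-2\sqrt{B/n}$ in one of them. Now use the real hidden filters from the proofs of Theorems 2 and 3. ∎

## B Auxiliary Lemmas

**Lemma 1 (Sample Covariances).** *Let $(a_t)$ and $(b_t)$ be jointly stationary centred Gaussian processes of dimensions $d_1$ and $d_2$. Suppose their coordinates have spectral densities at most $S_a$ and $S_b$, respectively. For $k\ge2$, the Frobenius norm of $T^{-1}\sum_{t=1}^Ta_tb_t'-\mathbb E[a_tb_t']$ has $\|\cdot\|_{(k)}$-norm at most $C_k(d_1d_2S_aS_b/T)^{1/2}$.*

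**Proof.** By Isserlis' formula, each entry has variance at most $2S_aS_b/T$. All moment norms of a quadratic polynomial in Gaussian variables are equivalent (Janson, 1997, Chapter 5). Apply Minkowski's inequality to the sum of the squared entries. ∎

**Lemma 2 (Lower Bounds).** *Let $f\in\mathcal F$ and $n\ge\max\{2r,4\}$.*

*(i) If $b$ has degree at most $p\le\infty$, the first $n$ series of $\mathcal P(b,g)$ belong to $\mathcal M_{n,p}(f)$.*

*(ii) If $\delta$ is a hidden filter with complex coefficients, its coefficientwise real and imaginary parts are hidden. One of them has $V\ge V(\delta)/4$.*

*(iii) If $\delta$ is a real hidden filter of degree at most $p\le\infty$, every recovery rule and every estimator has worst-case risk at least $c(n^{-1}+V(\delta))$ on $\mathcal M_{n,p}(f)$.*

*(iv) If $p+1\le T^{1/3}$, every estimator has worst-case risk at least $c(p+1)/T$ on $\mathcal M_{n,p}(f)$.*

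**Proof.** (i) Each residue modulo $r$ occurs at least $n/(2r)$ times among $2,\dots,n$. Hence
$$\Sigma_n:=\sum_{j=2}^n\lambda_j'\lambda_j\ge\frac{n}{8r}I\ge\frac nBI.$$
The diagonal entries of $f_\xi$ are at most $2$. Its other nonzero entries are $-g_j$ and $-\bar g_j$, in the first row and column. Since $\sum|g_j|^2\le\sum|g_j|^s\le1$, its spectral norm and the $\ell_s$-norms of its rows are at most $3$.

Only the first series has a weak common component. As $\|\Lambda_1\|=\|\int bf\|\le\frac12$, its spectral density is at most $2bfb^*+2B\|\Lambda_1\|^2\le1+B/2\le B$.

(ii) Since $f(-\theta)=\overline{f(\theta)}$, conjugating the coefficients preserves (5). The first claim follows from the triangle inequality. The second holds because $\sqrt V$ is a seminorm.

(iii) In any panel (3), consider the observable proxy
$$
\bar F_t:=\Sigma_n^{-1}\sum_{j=2}^n\lambda_j'y_{jt}. \tag{B.1}
$$
The difference $\bar F_t-F_t$ is white noise, independent of $(F_t)$, with variance at most $BI/n$. Thus $\|u(L)(\bar F_t-F_t)\|_{(2)}\le\|u\|_2\sqrt{B/n}$ and $\|u(L)\bar F_t\|_{(2)}\ge\sqrt{V(u)}$ for every bounded filter $u$.

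In the twin panels the observations have the same law. Under this law, $\widehat\chi_{1t}$ is at distance at least $\sqrt{V(\delta)}$ from one of $\pm\delta(L)\bar F_t$. In the corresponding panel,
$$
\sqrt{\text{risk}}\ge\sqrt{V(\delta)}-\sqrt{B/n}. \tag{B.2}
$$
The same argument applies when the mean square is averaged over $t$.

Next consider the model $y_{jt}=\lambda_jF_t+\xi_{jt}$ for all $j\ge1$, with i.i.d. standard normal errors. Even if the model is known, the error of the conditional mean of $F_t$ given the whole path has spectral density
$$f^{1/2}\big(I+f^{1/2}\Lambda'\Lambda f^{1/2}\big)^{-1}f^{1/2}\ge f/(1+Bn).$$
The worst-case risk is therefore at least $c/n$. Together with (B.2), this proves (iii).

(iv) In the last model, replace the first series by $y_{1t}=\beta'x_t+\xi_{1t}$ with $\beta\in[-T^{-1/2},T^{-1/2}]^d$. The filter $\beta$ has sup-norm at most $\sqrt r\,T^{-1/6}$, so these models belong to the class for large $T$.

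Give the coordinates of $\beta$ independent priors with density $\sqrt T\cos^2(\pi\sqrt T\beta_k/2)$, whose Fisher information is $\pi^2T$. Reveal the factor path to the statistician. The Bayes rule is then $x_t'\widetilde\beta$, where $\widetilde\beta$ is the posterior mean. By the inequality of Van Trees (1968), the Bayes error matrix is at least the inverse of the sum of the data and prior information. Given the factors, the Bayes risk is thus at least
$$
\operatorname{tr}\Big[\frac1T\sum_{t=1}^Tx_tx_t'\ \Big(\sum_{t=1-p}^Tx_tx_t'+\pi^2TI\Big)^{-1}\Big].
$$
Since $d/\sqrt T\to0$, Lemma 1 shows that both sample variances are within $\frac12$ of $\Gamma_x$ with probability at least $\frac12$. As $\operatorname{tr}\Gamma_x=d$ and $\Gamma_x\le BI$, the trace is then at least $cd/T$. ∎

**Lemma 3 (Population Principal Components).** *Under Assumption M, let $M$ and $P$ contain the $r$ leading eigenvalues and eigenvectors of $\Gamma_y$. Set $A:=M^{-1/2}P\Lambda$, $Q:=(P\Lambda)^{-1}P$ and $\rho_t:=Qe_t$. Then $W_t:=M^{-1/2}Py_t=A(F_t+\rho_t)$, and*
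$$
\|AA'-I\|\le C/n,\qquad\|f_\rho\|_\infty\le C/n,\qquad\|f_{\xi_1\rho}\|_\infty\le C\kappa,\qquad\|Q-\Lambda^+\|\le Cn^{-3/2}.
$$

**Proof.** We have $M\ge nI/B$ and $AA'=I-M^{-1/2}P\Gamma_eP'M^{-1/2}$. This gives the first bound, and shows that $P\Lambda$ is invertible. Then $Q=A^{-1}M^{-1/2}P$ has norm at most $Cn^{-1/2}$, which gives the second bound.

From $P=M^{-1}P(\Lambda\Lambda'+\Gamma_e)$ we obtain
$$Q=A^{-1}M^{-1}A\Lambda'+A^{-1}M^{-3/2}P\Gamma_e,$$
and the last term has norm at most $Cn^{-3/2}$. Now $f_{\rho\xi_1}$ is $Q$ times the first column of $f_\xi$. That column has Euclidean norm at most $B$. By Hölder's inequality, its $\ell_1$-norm is at most $Bn^{1-1/s}$. Since the $\Lambda_j$ are bounded, the third bound follows. Finally, $Q\Lambda=I$ gives $Q-\Lambda^+=Q(I-\Lambda\Lambda^+)$, to which only the last term contributes. ∎

**Lemma 4 (Sample Principal Components).** *Let Assumption M hold with $p+1\le T^{1/3}$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CT^{-2}$ on which*
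$$\widehat W_t=\widehat A(F_t+\widehat Qe_t),\qquad \|\widehat A\widehat A'-I\|\le\tfrac13,$$
*where $\widehat A:=\widehat M^{-1/2}\widehat P\Lambda$ and $\widehat Q:=(\widehat P\Lambda)^{-1}\widehat P$. Let $R$ and $R_0$ be the $T\times d$ matrices of lags $0,\dots,p$ of $\widehat Qe_t$ and $Qe_t$, divided by $\sqrt T$. Then, with $h_{nT}:=1/n+1/T$,*
$$
\|R\|^2\le Ch_{nT}\ \text{ on }\mathcal E,\qquad\big\|\,1_{\mathcal E}\|R-R_0\|^2\big\|_{(2)}\le C\,\frac{p+1}T\,h_{nT}.
$$

**Proof.** Put $\eta:=\|\widehat\Gamma_y-\Gamma_y\|/n$. Lemma 1 gives $\|\eta\|_{(k)}\le C_kT^{-1/2}$.

Let $E$ be the $(T+p)\times n$ matrix of the $e_{it}$. Its entries have covariance matrix at most $2BI$. Hence $E$ is a conditional expectation of a matrix with i.i.d. $N(0,2B)$ entries. Jensen's inequality and the standard bound for such matrices (Vershynin, 2018, Theorem 4.4.5) give $\big\|\|E\|\big\|_{(k)}\le C_k(\sqrt n+\sqrt T)$. Therefore
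$$\zeta:=\frac{(p+1)\eta^2\|E\|^2}{nT}\qquad\text{satisfies}\qquad\|\zeta\|_{(k)}\le C_k\frac{p+1}Th_{nT}.$$
By Lemmas 1 and 3, $\zeta_0:=\|R_0'R_0-\mathbb ER_0'R_0\|$ satisfies $\|\zeta_0\|_{(k)}\le C_kd/(n\sqrt T)\le C_kT^{-1/6}/n$. Define
$$\mathcal E:=\{\eta\le1/(8B),\ \ \zeta\le h_{nT},\ \ \zeta_0\le1/n\}.$$
Markov's inequality with $k=12$ gives $\mathbb P(\mathcal E^c)\le CT^{-2}$.

On $\mathcal E$ we have $\|\widehat\Gamma_y-\Lambda\Lambda'\|\le n/(4B)$, and so $\widehat M\ge3nI/(4B)$. The bound on $\widehat A$ follows from
$$I-\widehat A\widehat A'=\widehat M^{-1/2}\widehat P(\widehat\Gamma_y-\Lambda\Lambda')\widehat P'\widehat M^{-1/2}.$$
The Davis–Kahan inequality (Yu et al., 2015, Theorem 2) gives
$$\|\widehat P'\widehat P-P'P\|\le\frac{C\|\widehat\Gamma_y-\Gamma_y\|}{\mu_r(\Gamma_y)-\mu_{r+1}(\Gamma_y)}\le C\eta.$$
Now $\widehat Q=(\Lambda'\widehat P'\widehat P\Lambda)^{-1}\Lambda'\widehat P'\widehat P$, where $\Lambda'\widehat P'\widehat P\Lambda=\widehat A'\widehat M\widehat A\ge cnI$. The same formulas hold for $Q$. Thus $\|\widehat Q-Q\|\le C\eta n^{-1/2}$, and so $\|R-R_0\|^2\le C\zeta$. Finally, $\|R_0\|^2\le\|f_\rho\|_\infty+\zeta_0\le C/n$. ∎

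The next lemma uses two constants of the factor process. Consider matrices $D=I_{p+1}\otimes D_0$, with $D_0$ real symmetric and $\frac12I\le D_0\le2I$. Let $\mathbb U_D$ be the set of $u\in\mathbb R^d$ such that $Du\perp\ker\Gamma_x$. Define
$$
\Psi:=\sup_D\ \sup_{0\ne u\in\mathbb U_D}\frac{\|u\|_1^2}{u'(\Gamma_x+\tau I)u},\qquad K:=\sup_{u\notin\ker\Gamma_x}\frac{\|ufu^*\|_\infty}{u'\Gamma_xu}.
$$

**Lemma 5 (Risk of the Ridge Fit).** *Under Assumption M with $p+1\le T^{1/3}$, the risk of (7) is at most*
$$C\Big(\frac1n+\frac{p+1}T+\tau^2\Psi+\tau\min\{1,\ 9^de^{-cT/K}\}\Big).$$

**Proof.** Let $X$, $y$, $\chi$, $\xi$ and $\widehat\chi$ stack $x_t'$, $y_{1t}$, $\chi_{1t}$, $\xi_{1t}$ and $\widehat\chi^{\,\tau}_{1t}$ over $t=1,\dots,T$, each divided by $\sqrt T$. Write $\beta$ for the coefficient column of $\beta_1$.

Since $\|\widehat\chi\|\le\|y\|$, the loss $\|\widehat\chi-\chi\|^2$ has a bounded second moment. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C/T$ to the risk. From now on we work on $\mathcal E$, where $\|R\|^2\le Ch_{nT}\le C\tau$.

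Set $\widetilde X:=X+R$, $D_0:=(\widehat A'\widehat A)^{-1}$ and $G:=(\widetilde X'\widetilde X+\tau D)^{-1}$. Then $\frac12I\le D_0\le2I$, and a change of coordinates in (7) gives $\widehat\chi=\widetilde XG\widetilde X'y$. With $v_0:=\mathbb E[R_0'\xi]$ and $v:=v_0-\tau D\beta$, we obtain
$$
\widehat\chi-\chi=(I-\widetilde XG\widetilde X')R\beta+\widetilde XGX'\xi+\widetilde XG(R'\xi-v_0)+\widetilde XGv. \tag{B.3}
$$
We shall use $0\le\widetilde XG\widetilde X'\le I$ and, for every $w\in\mathbb R^d$,
$$
\|\widetilde XGw\|^2\le w'Gw\le\frac{2\|w\|^2}\tau,\qquad X'X\le2\widetilde X'\widetilde X+2R'R\le CG^{-1}. \tag{B.4}
$$

*First term of (B.3).* Its squared norm is at most $B^2\|R\|^2\le Ch_{nT}$.

*Second term.* By (B.4), its squared norm is at most $\xi'XGX'\xi\le C\|\Pi_X\xi\|^2$, where $\Pi_X$ projects on the columns of $X$. Since $X$ and $\xi$ are independent, $\mathbb E\|\Pi_X\xi\|^2\le Bd/T$.

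*Third term.* Lemmas 1 and 3 give $\mathbb E\|R_0'\xi-v_0\|^2\le Cd/(nT)$. Lemma 4 gives $\mathbb E[1_{\mathcal E}\|R-R_0\|^2\|\xi\|^2]\le Ch_{nT}d/T$. As $\tau\ge h_{nT}$, this term contributes at most $Cd/T$ by (B.4).

*Fourth term.* The vector $v$ lists the coefficients of $z^0,\dots,z^p$ in $f_{\xi_1\rho}-\tau\beta_1D_0$. This function is bounded by $C\tau$. By Parseval's identity,
$$\|v\|\le C\tau,\qquad|u'v|\le C\tau\|u\|_1\quad\text{for all }u\in\mathbb R^d. \tag{B.5}$$
Let $u_0$ be the projection of $D^{-1}v$ on $\ker\Gamma_x$ in the inner product defined by $D$. Then $v=Du_0+v_1$, with $v_1\perp\ker\Gamma_x$ and $\|u_0\|+\|v_1\|\le C\tau$. Almost surely $X$ annihilates $\ker\Gamma_x$, so
$$\widetilde XGDu_0=\tau^{-1}(I-\widetilde XG\widetilde X')Ru_0.$$
The squared norm of this vector is at most $C\|R\|^2\le Ch_{nT}$.

It remains to bound $v_1'Gv_1$, which is always at most $C\tau$. On the event $\mathcal G:=\{X'X\ge\Gamma_x/2\}$, (B.4) gives $v_1'Gv_1\le CS$, where $S:=v_1'(\Gamma_x+\tau D)^{-1}v_1$. Put $u:=(\Gamma_x+\tau D)^{-1}v_1$. Then $\tau Du=v_1-\Gamma_xu$ is orthogonal to $\ker\Gamma_x$, so $u\in\mathbb U_D$. By (B.5),
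$$S=u'v_1=u'v\le C\tau\|u\|_1\le C\tau\sqrt{\Psi\,u'(\Gamma_x+\tau D)u}=C\tau\sqrt{\Psi S}.$$
Hence $S\le C\tau^2\Psi$.

Finally we bound $\mathbb P(\mathcal G^c)$. If $u'\Gamma_xu=1$, then $\|Xu\|^2$ is a weighted sum of independent squared standard normals. The weights are nonnegative, sum to one, and are at most $K/T$. By Lemma 1 of Laurent and Massart (2000), such a sum deviates from one by more than $2\sqrt{xK/T}+2xK/T$ with probability at most $2e^{-x}$. A deviation above $\frac14$ thus has probability at most $2e^{-cT/K}$.

The unit sphere of $\sqrt V$ in the range of $\Gamma_x$ has a $\frac14$-net with at most $9^d$ points. The largest absolute value of a quadratic form on the sphere is at most twice that on the net (Vershynin, 2018, Section 4.4). Therefore $\mathbb P(\mathcal G^c)\le2\cdot9^de^{-cT/K}$. Collecting the bounds proves the lemma. ∎

**Lemma 6 (ARMA Factors).** *In the setting of Section 3.2, with constants that may depend on $f$, we have $K\le C(p+1)$. Moreover, $\Psi\le C$ if $m=0$, and $\Psi\le C\min\{p+1,\tau^{-1/(2m)}\}^{2m-1}$ if $m\ge1$.*

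**Proof.** After multiplication by a fixed scalar polynomial without zeros on the circle, $u\Phi$ is a polynomial of degree at most $p+C$. A polynomial $w$ of degree $k$ satisfies $\|w\|_\infty^2\le(k+1)\|w\|_2^2$. This bounds $K$. We bound $\Psi$ in three steps.

*Step 1: a minimal basis.* By Forney (1975), the column space of $\Phi$ over the real rational functions has a polynomial basis $N(z)$ with the following two properties. It has rank $q$ at every $z\in\mathbb C$, and its matrix of leading column coefficients has rank $q$. Let $\nu_1,\dots,\nu_q$ be its column degrees.

A polynomial matrix that has full column rank on all of $\mathbb C$ has a polynomial left inverse. We apply this to $N(z)$ and to $N(1/z)\operatorname{diag}(z^{\nu_l})$, and obtain polynomial matrices $N_1$, $N_2$ with
$$N_1(z)N(z)=I_q,\qquad N_2(1/z)N(z)=\operatorname{diag}(z^{\nu_l}).$$
Let $\nu$ bound the degrees of $N$, $N_1$ and $N_2$.

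We have $\Phi=N\Theta$ with $\Theta=N_1\Phi$ square. On the circle, the smallest singular value of $\Theta$ is at least $\sqrt{\mu_q(f)}/\|N\|$. With $w:=uN$, it follows that
$$ufu^*=\|w\Theta\|^2\ge c\,\mu_q(f)\|w\|^2. \tag{B.6}$$
In particular, $\ker\Gamma_x$ is the kernel of the linear map $\mathcal A:u\mapsto uN$. As the target of $\mathcal A$ we take the polynomial rows whose $l$-th entry has degree at most $p+\nu_l$.

If $u\in\mathbb U_D$, then $\|u\|_2\le2\operatorname{dist}(u,\ker\Gamma_x)$. This gives $\Psi\le C$ for each of the finitely many $p<3\nu$. From now on let $p\ge3\nu$.

*Step 2: $\|u\|_1\le C\|w\|_1$ for $u\in\mathbb U_D$.* Consider a basis element $z^j\iota_l$ of the target. If $j\le p-\nu$, it is the image of $z^j\iota_lN_1(z)$. Otherwise $j\ge2\nu$, and it is the image of $z^{j-\nu_l}\iota_lN_2(1/z)$. In both cases the preimage is a polynomial of degree at most $p$. So $\mathcal A$ has a right inverse with bounded entries and bounded bandwidth, and hence with norm at most $C$.

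The matrix $\mathcal H:=\mathcal AD^{-1}\mathcal A'$ therefore has bounded bandwidth, and its eigenvalues lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$. We use the decay of inverses of band matrices (Demko et al., 1984). In the series
$$\mathcal H^{-1}=C_0^{-1}\sum_{i\ge0}(I-\mathcal H/C_0)^i,$$
the $i$-th power has at most $C(i+1)$ nonzero entries per row. Each is at most $(1-c_0/C_0)^i$ in absolute value. Hence $\mathcal H^{-1}$ has bounded absolute row sums.

Let $u\in\mathbb U_D$. Then $Du=\mathcal A'a$ for some $a$, and $w=\mathcal Ha$. The coefficients of $a$ thus satisfy
$$\max_j\|a_j\|\le C\max_j\|w_j\|\le C\|w\|_1.$$
As a filter, $\mathcal A'a$ is the part of $aN^*$ with powers $0,\dots,p$. So $uD_0=aN^*-h$ on the circle, where $h$ has at most $2\nu$ nonzero coefficients and $\|h\|_\infty\le C\|w\|_1$. Multiplying on the right by $D_0^{-1}N$ gives
$$a=(w+hD_0^{-1}N)(N^*D_0^{-1}N)^{-1}.$$
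The inverse is bounded on the circle, uniformly in $D_0$. Therefore $\|a\|_1\le C\|w\|_1$, and so $\|u\|_1\le C\|w\|_1$.

*Step 3: a weighted inequality.* If $m=0$, then (B.6) gives $\|w\|_1^2\le Cu'\Gamma_xu$, and we are done. If $m\ge1$, let $d_Z(\theta)$ be the distance from $\theta$ to $Z$ on the circle. Then $\mu_q(f)\ge c\,d_Z^{2m}$. By the Cauchy–Schwarz inequality, (B.6) and $\|w\|_2\le C\|u\|_2$,
$$\|w\|_1^2\le\int\frac1{d_Z^{2m}+\tau}\ \int(d_Z^{2m}+\tau)\|w\|^2\le C\tau^{-(2m-1)/(2m)}\,u'(\Gamma_x+\tau I)u.$$

For the other bound, note that $\|w\|_\infty\le(p+\nu+1)\|w\|_1$. For a small constant $c$, the set $\{d_Z\le c/(p+1)\}$ therefore carries at most half of $\|w\|_1$. Applying the Cauchy–Schwarz inequality on its complement gives
$$\|w\|_1^2\le4\int_{\{d_Z>c/(p+1)\}}d_Z^{-2m}\ \int d_Z^{2m}\|w\|^2\le C(p+1)^{2m-1}u'\Gamma_xu.$$
Together with Step 2, these two inequalities prove the bound on $\Psi$. ∎
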